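\documentclass[11pt, a4paper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\newcommand{\dpair}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\id}{\operatorname{id}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Umin}{U^{\min}}

\begin{document}

\title{A Short $H^1$-Error Analysis of the $L^2$ Singular Value Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The singular value decomposition (SVD) of a function and its higher-order
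version (HOSVD) are computed in $L^2$, while the error of interest is often
the one in $H^1$. Ali and Nouy analyzed this error on product domains under
summability hypotheses. We give a short proof of their error theorems. It
rests on one fact: a projection acting on the other variables commutes with
the derivative in $x_j$.

For every $u\in H^1$ we obtain $H^1$-convergence of the truncated HOSVD, the
exact error formula in two variables, and two-sided error bounds whose
constants are Bernstein constants of the singular subspaces. Under the
hypothesis of Ali and Nouy these constants are bounded independently of the
ranks. Examples show that they cannot be made independent of $u$, and that a
lower bound on the norm of the truncation in the original theorem is false.
We prove a corrected form of that bound.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Low-Rank Approximation in $H^1$}
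A function on a product domain $\Omega=\Omega_1\times\cdots\times\Omega_d$ is
cheaper to handle once it is expressed through a few functions of one
variable. The HOSVD \cite{DDV, HB} provides such an expression. For each $j$
one separates $x_j$ from the other variables by an SVD in $L^2$, with singular
values $\sigma_k^j$ and left singular functions $\psi_k^j$. Projecting $u$
onto the first $r_j$ of these functions in every direction gives the
truncation $u_{\bs r}$ of rank $\bs r=(r_1,\ldots,r_d)$.

The discarded singular values control $u-u_{\bs r}$ in $L^2$. If $u$ solves a
partial differential equation, one usually needs the error in $H^1$. The
apparent obstacle is that the norm of an $L^2$-orthogonal projection on $H^1$
may grow with its rank.

\subsection{The Error Theorems of Ali and Nouy}
For $d=2$, Ali and Nouy \cite[Theorem 4.1]{AN} compute the $H^1$-norm of the
truncated SVD. Assuming that it stays bounded, they obtain convergence in
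$H^1$ and an exact error formula. Their main theorem
\cite[Theorem 4.4]{AN} concerns all $d\geq2$. Put
\begin{align}\label{eq:defs}
    \Gamma_j(r_j):=\sup_{0\neq f\in\operatorname{span}\{\psi^j_k:\,k\leq r_j\}}
    \frac{\|f\|_1}{\|f\|_0},\qquad
    \tau(\bs r)^2:=\sum_{j=1}^d\sum_{k>r_j}(\sigma_k^j)^2\|\psi_k^j\|_1^2,
\end{align}
where $\|\cdot\|_0$ and $\|\cdot\|_1$ are the norms of $L^2$ and $H^1$. The
theorem asserts that
\begin{align}\label{eq:claim}
    \frac1d\sum_{j=1}^d\sum_{k\leq r_j}(\sigma_k^j)^2
    \leq\|u_{\bs r}\|_1^2\leq
    \sum_{j=1}^d\sum_{k\leq r_j}(\sigma_k^j)^2\|\psi_k^j\|_1^2,
\end{align}
and that the hypothesis
\begin{align}\label{eq:hyp}
    \lim_{\min_jr_j\rightarrow\infty}\;\sum_{j=1}^d\sum_{k\leq r_j}
    (\sigma_k^j)^2\Big(\|\psi_k^j\|_1^2+\sum_{i\neq j}\Gamma_i(r_i)^2\Big)
    <\infty
\end{align}
implies $u_{\bs r}\rightarrow u$ in $H^1$ and
$\|u-u_{\bs r}\|_1\sim\tau(\bs r)$.

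Two qualifications are unavoidable. The left inequality in \eqref{eq:claim} is
false, and we replace it by a corrected one. The equivalence
$\|u-u_{\bs r}\|_1\sim\tau(\bs r)$ is true with constants independent of
$\bs r$, but false with constants independent of $u$, such as those in the
proof in \cite{AN}. We prove all other assertions of both theorems as stated.
The two hypotheses turn out to be unnecessary for convergence and for the
bivariate error formula.

The argument is as follows. Applied to $u$ itself, the projection onto the left
singular functions in $x_j$ agrees with the projection onto the right singular
functions. Hence $u_{\bs r}$ is obtained from $u$ by two orthogonal projections,
\emph{neither of which acts on $x_j$}. Both commute with $\partial/\partial x_j$,
so truncation cannot increase the $L^2$-norm of this derivative. Convergence
follows at once, and the error bounds need only Pythagoras' theorem and a
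triangle inequality. This replaces the kernel computations, the crossnorm
arguments, the Cauchy estimate for pairs of rank vectors and the separate
upper and lower error estimates of \cite{AN}.

Several ingredients have appeared before. Uschmajew \cite{U} showed that
singular functions inherit Sobolev regularity. Singler \cite{S} and Locke and
Singler \cite[Lemma 4.2]{LS} proved exact error formulas in a second norm for
the proper orthogonal decomposition; the proof in \cite{LS} evaluates a
Hilbert--Schmidt norm on a basis of right singular vectors. Used once in each
variable, their formula already gives the bivariate theorem without its
hypothesis. We claim no novelty for that statement, and the use of the right
singular functions is the same idea as theirs. See also
\cite[Lemma 2.6]{GH}, which assumes extra smoothness. The agreement of the two
projections for $d=2$ is noted in \cite[Section 2.2]{AN2}. In sequence spaces,
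the monotonicity of contractions under HOSVD truncation, due to Bachmayr and
Dahmen \cite{BD}, is a counterpart of our inequality \eqref{eq:chain}. Our
contribution is one short argument for all $d$, together with the corrections.
We know of no treatment of \cite[Theorem 4.4]{AN} other than the original one.

Section \ref{sec:prelim} fixes the notation and proves the commutation
property. Section \ref{sec:error} contains the error analysis. In Section
\ref{sec:further} we draw a consequence for minimal subspaces and give the
counterexamples.

\section{Preliminaries}\label{sec:prelim}
Throughout, $d\geq2$, the sets $\Omega_j\subset\R$ are open, functions are
real-valued and $0\neq u\in H^1(\Omega)$. When $j$ is fixed, we write points of
$\Omega$ as $(x_j,y)$ with $y\in\Omega_{j^c}:=\prod_{i\neq j}\Omega_i$, and
order tensor factors accordingly.

\subsection{Sobolev Spaces}
Let $\partial_j:=\partial/\partial x_j$ and let $H^{e_j}$ be the Hilbert space
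of all $v\in L^2(\Omega)$ with $\partial_jv\in L^2(\Omega)$, normed by
$\|v\|_{e_j}^2:=\|v\|_0^2+\|\partial_jv\|_0^2$. Then
$H^1(\Omega)=\bigcap_jH^{e_j}$ and
\begin{align}\label{eq:norms}
    \|v\|_1^2\leq\sum_{j=1}^d\|v\|_{e_j}^2\leq d\,\|v\|_1^2.
\end{align}
For $f\in H^1(\Omega_j)$ and $w\in L^2(\Omega_{j^c})$ we have
$\partial_j(f\otimes w)=f'\otimes w$. For $v\in L^2(\Omega)$ we set
$v[w]:=\int_{\Omega_{j^c}}v(\cdot,y)w(y)\,dy\in L^2(\Omega_j)$.

\begin{lemma}\label{lemma:commute}
    Let $v\in H^{e_j}$ and let $w_1,\ldots,w_n$ be orthonormal in
    $L^2(\Omega_{j^c})$. Then $v[w_l]\in H^1(\Omega_j)$, and the
    $L^2$-orthogonal projection $\mc Qv:=\sum_{l=1}^nv[w_l]\otimes w_l$
    satisfies $\|\mc Qv\|_{e_j}\leq\|v\|_{e_j}$.
\end{lemma}
\begin{proof}
    For test functions $\chi$ on $\Omega_j$ and $w$ on $\Omega_{j^c}$, the
    definition of the weak derivative gives
    $\dpair{v}{\chi'\otimes w}_0=-\dpair{\partial_jv}{\chi\otimes w}_0$.
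    By density this holds for all $w\in L^2(\Omega_{j^c})$, and by Fubini's
    theorem it says that $(v[w])'=(\partial_jv)[w]$. Hence
    $\partial_j\mc Qv=\mc Q\partial_jv$, and $\mc Q$ increases the $L^2$-norm
    of neither $v$ nor $\partial_jv$.
\end{proof}

\subsection{The Truncated HOSVD}
For each $j$, fix an SVD
\begin{align}\label{eq:svd}
    u=\sum_{k}\sigma_k^j\,\psi_k^j\otimes\phi_k^j\quad\text{in }L^2(\Omega),
\end{align}
with $\sigma_1^j\geq\sigma_2^j\geq\cdots>0$ and orthonormal systems
$\{\psi_k^j\}\subset L^2(\Omega_j)$, $\{\phi_k^j\}\subset L^2(\Omega_{j^c})$.
If this sum is finite, all sums and spans over $k$ stop at its last index.

For $\bs r\in\N^d$, let $\mc P^j=\mc P^j_{r_j}$ be the $L^2$-orthogonal
projection onto $B^j_{r_j}:=\operatorname{span}\{\psi_k^j:k\leq r_j\}$, applied
in the variable $x_j$. These projections commute, and
$u_{\bs r}:=\mc P^1\cdots\mc P^du$. The terms of the telescoping sum
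$u-u_{\bs r}=\sum_j\mc P^1\cdots\mc P^{j-1}(\id-\mc P^j)u$ are mutually
orthogonal in $L^2$, which gives the classical bound \cite{DDV, HB}
\begin{align}\label{eq:l2}
    \|u-u_{\bs r}\|_0^2\leq\sum_{j=1}^d\sum_{k>r_j}(\sigma_k^j)^2.
\end{align}

\section{$H^1$-Error of the Truncated SVD and HOSVD}\label{sec:error}
Both error theorems follow from the next statement.

\begin{proposition}\label{prop:key}
    For all $j$, $k$ and $\bs r$ we have $\psi_k^j\in H^1(\Omega_j)$ and
    \begin{align}\label{eq:chain}
        \|u_{\bs r}\|_{e_j}\leq\|\mc P^j_{r_j}u\|_{e_j}\leq\|u\|_{e_j}.
    \end{align}
    As $\min_ir_i\rightarrow\infty$, both $u_{\bs r}$ and $\mc P^j_{r_j}u$
    converge to $u$ in $H^{e_j}$. In particular, $u_{\bs r}\rightarrow u$ in
    $H^1(\Omega)$.
\end{proposition}
\begin{proof}
    By \eqref{eq:svd}, $u[\phi_k^j]=\sigma_k^j\psi_k^j$ and
    $\mc P^ju=\sum_{k\leq r_j}u[\phi_k^j]\otimes\phi_k^j$. Lemma
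    \ref{lemma:commute} with the system $\{\phi_k^j\}_{k\leq r_j}$ gives the
    regularity of $\psi_k^j$ and the second inequality. The same lemma, applied
    to $\mc P^ju$ with the system of products $\bigotimes_{i\neq j}\psi^i_{k_i}$,
    $k_i\leq r_i$, gives the first one, since then
    $\mc Q=\prod_{i\neq j}\mc P^i$.

    Convergence follows by the usual Radon--Riesz argument. Let $v_n$ be either
    approximation, along a sequence with $\min_ir_i\rightarrow\infty$. It is
    bounded in $H^{e_j}$ and tends to $u$ in $L^2$, by \eqref{eq:svd} or
    \eqref{eq:l2}. So it tends to $u$ weakly in $H^{e_j}$, and
    $\|v_n\|_{e_j}\leq\|u\|_{e_j}$ yields
    $\|u-v_n\|_{e_j}^2\leq2\dpair{u}{u-v_n}_{e_j}\rightarrow0$. The last claim
    follows from \eqref{eq:norms}.
\end{proof}

We begin with two variables.

\begin{theorem}\label{thm:svd}
    Let $d=2$, let $u=\sum_k\sigma_k\psi_k\otimes\phi_k$ be an $L^2$-SVD of
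    $u\in H^1(\Omega)$, and let $u_r$ be the sum of its first $r$ terms. Then
    $\psi_k\in H^1(\Omega_1)$, $\phi_k\in H^1(\Omega_2)$,
    $\|u-u_r\|_1\rightarrow0$, and
    \begin{align*}
        \|u_r\|_1^2=\sum_{k\leq r}\sigma_k^2
        \left(1+\|\psi_k'\|_0^2+\|\phi_k'\|_0^2\right),\qquad
        \|u-u_r\|_1^2=\sum_{k>r}\sigma_k^2
        \left(1+\|\psi_k'\|_0^2+\|\phi_k'\|_0^2\right).
    \end{align*}
\end{theorem}
\begin{proof}
    Use the given SVD for both $j=1$ and $j=2$. Then $u_r=u_{(r,r)}$, and
    Proposition \ref{prop:key} gives regularity and convergence. Each of the
    three terms of $\dpair{\psi_k\otimes\phi_k}{\psi_l\otimes\phi_l}_1$ has a
    factor $\dpair{\psi_k}{\psi_l}_0$ or $\dpair{\phi_k}{\phi_l}_0$. The series
    is thus orthogonal in $H^1$, and both formulas are Pythagoras' theorem.
\end{proof}

We turn to general $d$. Recall \eqref{eq:defs} and put
$\Gamma(\bs r)^2:=\sum_{j}\Gamma_j(r_j)^2$. Note that
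$\Gamma(\bs r)\geq\sqrt d$.

\begin{theorem}\label{thm:hosvd}
    Let $d\geq2$ and $0\neq u\in H^1(\Omega)$. Then
    $\|u-u_{\bs r}\|_1\rightarrow0$ as $\min_jr_j\rightarrow\infty$. For every
    $\bs r\in\N^d$,
    \begin{align}\label{eq:normbound}
        \frac1d\sum_{j=1}^d\sum_{k\leq r_j}(\sigma_k^j)^2
        -\frac{d-1}{d}\sum_{j=1}^d\sum_{k>r_j}(\sigma_k^j)^2
        \leq\|u_{\bs r}\|_1^2\leq
        \sum_{j=1}^d\sum_{k\leq r_j}(\sigma_k^j)^2\|\psi_k^j\|_1^2
    \end{align}
    and
    \begin{align}\label{eq:errorbound}
        \frac{\tau(\bs r)}{2\Gamma(\bs r)}\leq\|u-u_{\bs r}\|_1
        \leq2\Gamma(\bs r)\,\tau(\bs r).
    \end{align}
    If \eqref{eq:hyp} holds, then $\sup_{\bs r}\Gamma(\bs r)<\infty$, so that
    $\|u-u_{\bs r}\|_1\sim\tau(\bs r)$ with constants independent of $\bs r$.
\end{theorem}
\begin{proof}
    Convergence is part of Proposition \ref{prop:key}. By that proposition the
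    series \eqref{eq:svd} converges in $H^{e_j}$. Its terms are orthogonal
    there, because the $\phi_k^j$ are orthonormal. Thus
    \begin{align}\label{eq:pyth}
        \|\mc P^ju\|_{e_j}^2=\sum_{k\leq r_j}(\sigma_k^j)^2\|\psi_k^j\|_1^2,
        \qquad
        \tau_j^2:=\|u-\mc P^ju\|_{e_j}^2
        =\sum_{k>r_j}(\sigma_k^j)^2\|\psi_k^j\|_1^2.
    \end{align}
    Set $z:=u-u_{\bs r}$. The upper bound in \eqref{eq:normbound} follows from
    \eqref{eq:norms}, \eqref{eq:chain} and \eqref{eq:pyth}. The lower bound
    follows from $\|u_{\bs r}\|_1^2\geq\|u_{\bs r}\|_0^2=\|u\|_0^2-\|z\|_0^2$,
    \eqref{eq:l2} and $\|u\|_0^2=\frac1d\sum_j\sum_k(\sigma_k^j)^2$.

    Since $\mc P^ju_{\bs r}=u_{\bs r}$, we have $z=(u-\mc P^ju)+\mc P^jz$.
    Almost every slice $(\mc P^jz)(\cdot,y)$ lies in $B^j_{r_j}$. Applying the
    definition of $\Gamma_j$ to the slices and integrating in $y$, we get
    \begin{align*}
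        \big|\,\|z\|_{e_j}-\tau_j\big|\leq\|\mc P^jz\|_{e_j}
        \leq\Gamma_j(r_j)\|\mc P^jz\|_0\leq\Gamma_j(r_j)\|z\|_0.
    \end{align*}
    Take Euclidean norms over $j$ and use \eqref{eq:norms} to obtain
    \begin{align*}
        \|z\|_1\leq\tau(\bs r)+\Gamma(\bs r)\|z\|_0,\qquad
        \tau(\bs r)\leq\sqrt d\,\|z\|_1+\Gamma(\bs r)\|z\|_0.
    \end{align*}
    This gives \eqref{eq:errorbound}, since $\|z\|_0\leq\tau(\bs r)$ by
    \eqref{eq:l2}, $\|z\|_0\leq\|z\|_1$ and $\Gamma(\bs r)\geq\sqrt d$.

    Finally, the sum in \eqref{eq:hyp} is non-decreasing in each $r_j$ and is at
    least $\Gamma(\bs r)^2\min_j(\sigma_1^j)^2$. If its limit is finite, then
    $\Gamma(\bs r)$ is bounded.
\end{proof}

\begin{remark}
    Removing \eqref{eq:hyp} from the convergence statement is a real gain. Under
    \eqref{eq:hyp}, the $L^2$-orthonormal functions $\psi_k^j$ are bounded in
    $H^1(\Omega_j)$. If $\Omega_j$ is a bounded interval, the embedding of
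    $H^1(\Omega_j)$ into $L^2(\Omega_j)$ is compact, so there are only finitely
    many of them. On a box, \eqref{eq:hyp} therefore holds only for functions of
    finite rank.
\end{remark}

\section{Minimal Subspaces and Counterexamples}\label{sec:further}

\subsection{Minimal Subspaces}
As in \cite[Section 3.2]{AN}, let $\Umin_j(u)$ be the closure in
$H^1(\Omega_j)$ of the span of all $u[w]$ with $w=\bigotimes_{i\neq j}w_i$,
$w_i\in L^2(\Omega_i)$. The following is proved in \cite[Proposition 3.7]{AN}
under an additional assumption, and is conjectured in \cite[Remark 3.6]{AN} to
fail for some $u$. It holds for all of them.

\begin{corollary}
    Every $u\in H^1(\Omega)$ lies in the $H^1$-closure of the algebraic tensor
    product of $\Umin_1(u),\ldots,\Umin_d(u)$.
\end{corollary}
\begin{proof}
    We may assume $u\neq0$. Lemma \ref{lemma:commute} with $n=1$ gives
    $\|u[w]\|_1\leq\|u\|_{e_j}\|w\|_0$. Elementary products span a dense
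    subspace of $L^2(\Omega_{j^c})$, so
    $\sigma_k^j\psi_k^j=u[\phi_k^j]\in\Umin_j(u)$. Hence $u_{\bs r}$ lies in the
    algebraic tensor product, and $u_{\bs r}\rightarrow u$ in $H^1$.
\end{proof}

\subsection{Counterexamples}
It remains to justify the two qualifications made in the introduction. Let
$\Omega_j=(0,1)$, $c_0:=1$ and $c_n(x):=\sqrt2\cos(n\pi x)$ for $n\geq1$. These
functions are orthonormal in $L^2$ and orthogonal in $H^1$, with
$\|c_n\|_1^2=1+\pi^2n^2$. All examples below have finite rank and hence
satisfy \eqref{eq:hyp}.

\begin{example}[The lower bound on the norm]
    Let $d=3$, $\bs r=(1,1,1)$, and take the well-known W-tensor
    \begin{align*}
        u=c_1\otimes c_0\otimes c_0+c_0\otimes c_1\otimes c_0
        +c_0\otimes c_0\otimes c_1.
    \end{align*}
    In each direction the singular values are $\sqrt2$ and $1$, and
    $\psi_1^j=c_0$. Thus $u_{\bs r}=0$, while the left side of \eqref{eq:claim}
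    equals $2$. No positive constant in place of $1/d$ repairs that inequality.
    The lower bound in \eqref{eq:normbound} is attained.
\end{example}

\begin{example}[The upper bound on the error]\label{ex:upper}
    Let $d=2$, $\bs r=(2,1)$, $N\geq1$ and
    $u=2\,c_0\otimes c_0+c_N\otimes c_1$. Then $u-u_{\bs r}=c_N\otimes c_1$, so
    \begin{align*}
        \|u-u_{\bs r}\|_1\geq\pi N,\qquad\tau(\bs r)^2=1+\pi^2,\qquad
        \Gamma(\bs r)^2=2+\pi^2N^2.
    \end{align*}
\end{example}

\begin{example}[The lower bound on the error]\label{ex:lower}
    Let $d=3$, $\bs r=(1,1,1)$, $N\geq2$ and $\varepsilon=1/N$. With
    $f_\pm:=(c_0\pm c_N)/\sqrt2$, $a:=c_0\otimes c_0$ and $b:=c_1\otimes c_1$,
    put
    \begin{align*}
        u=f_+\otimes(a+\varepsilon b)+\varepsilon f_-\otimes(b-\varepsilon a)
        =(f_+-\varepsilon^2f_-)\otimes a+\sqrt2\,\varepsilon\,c_0\otimes b.
    \end{align*}
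    Up to normalization, the first expression is the SVD in direction $1$. It
    gives $\psi_1^1=f_+$, $\psi_2^1=f_-$ and $\sigma_2^1\geq\varepsilon$. The
    second is the SVD in directions $2$ and $3$, with singular values
    $\sqrt{1+\varepsilon^4}>\sqrt2\,\varepsilon$ and $\psi_1^2=\psi_1^3=c_0$.
    Hence $u_{\bs r}=f_+\otimes a$ and
    $u-u_{\bs r}=-\varepsilon^2f_-\otimes a+\sqrt2\,\varepsilon\,c_0\otimes b$.
    Since $\|f_\pm\|_1^2=1+\pi^2N^2/2$, we find
    \begin{align*}
        \|u-u_{\bs r}\|_1=O(1/N),\qquad
        \tau(\bs r)\geq\varepsilon\|f_-\|_1\geq\pi/\sqrt2,\qquad
        \Gamma(\bs r)^2=3+\pi^2N^2/2.
    \end{align*}
\end{example}

Letting $N\rightarrow\infty$ in Examples \ref{ex:upper} and \ref{ex:lower} shows
that neither half of $\|u-u_{\bs r}\|_1\sim\tau(\bs r)$ holds in general with a
constant independent of $u$. It also shows that the factor $\Gamma(\bs r)$ is
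of the right order on both sides of \eqref{eq:errorbound}.

\end{document}
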